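# On the failure of the Alizadeh–Haeberly–Overton algorithm for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the interior-point algorithm of Alizadeh, Haeberly and Overton, started at the identity matrices. Fix any fraction-to-the-boundary parameter in $(0,1)$, and use either a fixed centering parameter in $[0,1)$ or Mehrotra's predictor–corrector rule. We construct an open set of strictly feasible semidefinite programs on which every search direction exists, yet the iterates converge to a point that retains almost all of the initial gap $X\bullet S$. We also construct a program on which the algorithm reaches a singular Newton system. The programs depend on the parameters and are of large order.

*Keywords:* Semidefinite programming; Interior-point methods; AHO direction; Global convergence

## 1. Introduction

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $P\bullet Q=\operatorname{Tr}(PQ)$. The relations $P\succeq0$ and $P\succ0$ mean that $P$ is positive semidefinite and positive definite. Linearly independent matrices $A_1,\dots,A_m\in\mathcal S^n$, a vector $b\in\mathbb R^m$ and a matrix $C\in\mathcal S^n$ define the pair of semidefinite programs

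$$(\mathrm P)\qquad \min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1}$$

$$(\mathrm D)\qquad \max\Big\{b^{\mathrm T}y:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{2}$$

The algorithm of Alizadeh, Haeberly and Overton (AHO) [2] applies Newton's method to the feasibility equations and to $XS+SX=2\mu I$. It then moves at most a fixed fraction of the way to the boundary. It was the most robust and accurate of the methods compared in [2], but its direction need not exist at every interior point.

Shida, Shindoh and Kojima [11] proved that the direction exists when $XS+SX\succeq0$ (see also Todd, Toh and Tütüncü [12]). Monteiro and Zanjácomo [8] proved that it exists when $\|S^{1/2}XS^{1/2}-\nu I\|\le\nu/2$ for some $\nu>0$. Monteiro [7] and Kojima, Shida and Shindoh [5] obtained convergence theorems for algorithms that confine their iterates to regions of this kind. The algorithm of [2] has no such safeguard. This leaves two questions which, to our knowledge, have remained open. Is the algorithm well defined from its standard starting point? If it is, does it approach a solution?

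This paper answers both questions in the negative, for the basic and the predictor–corrector versions and for every fixed value of their parameters. The failure to converge occurs on an open set of data, with uniformly nonsingular Newton systems. Thus no improvement of the existence conditions can lead to a global convergence theorem for the algorithm.

The closest earlier result is that of Muramatsu and Vanderbei [10]. They showed that primal–dual affine scaling, which has no centering term, can converge to a nonoptimal point with the AHO direction from a suitably chosen start. Our result allows centering and starts on the central path. Stalling at the boundary was exhibited for nonconvex problems by Wächter and Biegler [13], and Cartis [3] gave linear programs on which a Mehrotra-type corrector method fails. We borrow from Deza et al. [4] the device of repeating a constraint to give it weight.

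For $X\in\mathcal S^n$ we let $L_X$ be the operator $F\mapsto XF+FX$ on $\mathcal S^n$. It is self-adjoint, and it is invertible if $X\succ0$. We use $\operatorname{Diag}$ for block diagonal matrices.

## 2. The main results

Let $X,S\succ0$ and $\mu=X\bullet S/n$. For $\sigma\ge0$ and $\omega\in\{0,1\}$, consider the system

$$
\begin{aligned}
&L_X\Delta S+L_S\Delta X=2\sigma\mu I-L_XS-\omega L_{\delta X}\delta S,\\
&\sum_{i=1}^m\Delta y_iA_i+\Delta S=C-\sum_{i=1}^my_iA_i-S,\\
&A_i\bullet\Delta X=b_i-A_i\bullet X,\qquad i=1,\dots,m.
\end{aligned}\tag{3}
$$

Here $(\delta X,\delta S)$ is the *predictor*, that is, the solution for $\sigma=\omega=0$. Given $\tau\in(0,1)$, the step lengths along a direction are

$$\alpha=\min\{1,\tau\hat\alpha\},\qquad \beta=\min\{1,\tau\hat\beta\},\tag{4}$$

where $\hat\alpha$ and $\hat\beta$ are the largest steps that keep $X$ and $S$, respectively, positive semidefinite. The next iterate is $(X+\alpha\Delta X,\ S+\beta\Delta S,\ y+\beta\Delta y)$.

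The two algorithms of [2] are as follows. We start both at $(X^0,S^0,y^0)=(I,I,0)$.

- The *basic algorithm* uses $\omega=0$ and a fixed $\sigma\in[0,1)$.
- The *predictor–corrector algorithm*, which follows Mehrotra [6], uses $\omega=1$ and
$$\sigma=\big[(X+\alpha\,\delta X)\bullet(S+\beta\,\delta S)/(X\bullet S)\big]^3,$$
where $\alpha,\beta$ are given by (4) for the predictor.

**Theorem 2.1.** *Let $\tau,\varepsilon\in(0,1)$, and fix one of the two algorithms, with any $\sigma\in[0,1)$ in the basic case. There are integers $K$, $m$, $n$, where $K$ depends only on $\tau$ and $m\le2K+9$, and a nonempty open set $\mathcal O\subset(\mathcal S^n)^m\times\mathbb R^m\times\mathcal S^n$ of data with the following properties.*

*(a) For all data in $\mathcal O$, the $A_i$ are linearly independent and (P) and (D) are strictly feasible. For some data in $\mathcal O$, the starting point is feasible, and hence lies on the central path.*

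*(b) For all data in $\mathcal O$, system (3) is nonsingular at every iterate, with an inverse bounded independently of the iteration. The iterates converge, and*
$$X^k\bullet S^k\ge(1-\varepsilon)\,X^0\bullet S^0\qquad\text{for all }k.$$

*(c) Statement (b) remains true if, at the iterations $k>K$, the numbers $\sigma,\alpha,\beta\in[0,1]$ are chosen in any way that keeps $X$ and $S$ positive definite, with $\omega$ unchanged.*

By the genericity results of [1], almost all data in $\mathcal O$ have a unique, nondegenerate and strictly complementary solution.

**Theorem 2.2.** *For each algorithm and each choice of parameters as in Theorem 2.1, there is a problem with linearly independent $A_i$ and a feasible starting point on which the algorithm reaches, after finitely many iterations, a point where (3) is singular.*

The mechanism can be seen in a $2\times2$ block $(U,V)$ of $(X,S)$. Suppose that $V=\operatorname{Diag}(p,r)$ and that the rest of the problem imposes $\Delta V=\operatorname{Diag}(\lambda,0)$ with $\lambda$ large. Then (3) shrinks $U_{11}$ at the relative rate $\lambda/p$, but shrinks $U_{12}$ only at the rate $\lambda/(p+r)$. If $p\ll r$ and $U_{12}$ is not too small, $U$ runs into the boundary of the cone.

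Section 3 constructs problems in which directions can be imposed on a block. Section 4 steers the block from the identity into the position just described. Section 5 shows that the iterates cannot escape.

## 3. A family of problems and its limit

Fix numbers $g_1,\dots,g_J$ and matrices $G_1,\dots,G_J\in\mathcal S^2$, and let $M$ be a positive integer. For $x=(x_0,x_1,\dots,x_J,U)\in\mathbb R^{J+1}\times\mathcal S^2$, put

$$[x]=\operatorname{Diag}(x_0I_{M^2},\,x_1I_M,\dots,x_JI_M,\,U).$$

Writing $s=(s_0,\dots,s_J,V)$ for a second such tuple, define the subspaces

$$
\begin{aligned}
\mathcal X&=\{x:\ x_j=g_jx_0-M^{-1}G_j\bullet U,\ \ j=1,\dots,J\},\\
\mathcal Y&=\Big\{s:\ s_0=-M^{-1}\sum_{j=1}^Jg_js_j,\ \ V=\sum_{j=1}^Js_jG_j\Big\}.
\end{aligned}\tag{5}
$$

Their dimensions are $4$ and $J$. Substitution shows that

$$[x]\bullet[s]=M^2x_0s_0+M\sum_{j=1}^Jx_js_j+U\bullet V=0\qquad(x\in\mathcal X,\ s\in\mathcal Y),$$

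so they are orthogonal complements for this inner product.

Let $\mathrm{SDP}(M)$ be the problem of order $n=2(M^2+JM+2)$ in which $A_1,\dots,A_m$ is a basis of

$$\{\operatorname{Diag}([s],[x']):s\in\mathcal Y,\ x'\in\mathcal X\},$$

with $C=I$ and $b_i=\operatorname{Tr}A_i$. Thus $m=J+4$, and $(I,I,0)$ is feasible.

A *state* is a quadruple $z=(x,s,x',s')$. It represents the pair

$$X=\operatorname{Diag}([x],[s']),\qquad S=\operatorname{Diag}([s],[x']).$$

We call $(x,s)$ and $(x',s')$ the two *halves* of the state. The components $x,s'$ move with the step length $\alpha$, and $s,x'$ move with $\beta$. A state is *regular* if all its blocks are positive definite, except that $U$ and $U'$ need only be positive semidefinite.

The *reduced system* consists of the first equation of (3), written block by block, and the conditions $\Delta x,\Delta x'\in\mathcal X$ and $\Delta s,\Delta s'\in\mathcal Y$. At a feasible state its solution also solves (3).

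The *model* is obtained from the reduced system by setting $M^{-1}=0$ in (5) and in the expression for $X\bullet S/n$. In the model we therefore have $\mu=(x_0s_0+x_0's_0')/2$ and, in each half,

$$\Delta s_0=0,\qquad \Delta x_j=g_j\Delta x_0,\qquad \Delta V=\sum_{j=1}^J\Delta s_jG_j.\tag{6}$$

Both algorithms can be run in the model, with (4) applied to the blocks.

**Lemma 3.1.** *Let $\mathcal K$ be a compact set of regular states. The model is nonsingular on $\mathcal K$. For all large $M$, so are the reduced system and system (3) for $\mathrm{SDP}(M)$. As $M\to\infty$, the solutions of the reduced system converge to those of the model, uniformly on $\mathcal K$ and for $\sigma\in[0,1]$.*

**Proof.** The model is triangular. In each half it determines $\Delta x_0$, $\Delta x_j$, $\Delta s_j$, $\Delta V$ and $\Delta U$ in this order, and only $s_0$, $x_j$ and $L_V$ are inverted. The statements on the reduced system follow by continuity in $M^{-1}$.

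Let $\mathcal B$ be the space of all matrices $\operatorname{Diag}([x],[s'])$. The operators $L_X$ and $L_S$ preserve $\mathcal B$, and hence also $\mathcal B^\perp$. In a solution of the homogeneous version of (3) we have $\Delta S\in\mathcal B$. Together with the component of $\Delta X$ in $\mathcal B$, it solves the homogeneous reduced system, so both vanish.

Hence $\Delta X\in\mathcal B^\perp$ and $L_S\Delta X=0$. Since $S\succeq0$, this gives $S\Delta X=0$. So $\Delta X$ is supported in the block $U'$, which means that it lies in $\mathcal B$. Therefore $\Delta X=0$. Finally $\Delta y=0$, because the $A_i$ are independent. ∎

## 4. The first $K+1$ iterations

In the predictor–corrector case, $\sigma$ denotes the constant $(1-\tau)^3$ in this section. Put

$$\theta=\frac{\sqrt5-1}2,\qquad t=\tau\theta,\qquad R=(16/t^4)^4 .$$

For a positive integer $K$, let $c=(1-\tau)^K$, $d=(1+\tau)^K$ and $\zeta=\sqrt c\,(1+d)/(1+c)$. Define

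$$H_k=\begin{bmatrix}0&0\\0&(1+\tau)^k\end{bmatrix}\quad(k<K),\qquad H_K=\begin{bmatrix}1&\zeta\\ \zeta&0\end{bmatrix}.$$

We first describe the motion that we want to impose on the $2\times2$ blocks. Let $\Gamma>0$, $U_0=V_0=I$ and $\nu_0=1$. For $k=0,\dots,K$, set

$$
\begin{aligned}
&\Delta V_k=\Gamma H_k,\qquad \Delta U_k=\sigma\nu_kV_k^{-1}-U_k-L_{V_k}^{-1}L_{U_k}\Delta V_k,\\
&\alpha_k=\tau\sup\{\alpha:U_k+\alpha\Delta U_k\succeq0,\ V_k+\alpha\Delta V_k\succeq0\},\\
&(U_{k+1},V_{k+1})=(U_k,V_k)+\alpha_k(\Delta U_k,\Delta V_k),\\
&\nu_{k+1}=\big(1-\alpha_k(1-\sigma)\big)\nu_k .
\end{aligned}\tag{7}
$$

**Lemma 4.1.** *There is a $K$, depending only on $\tau$, such that the following holds for all large $\Gamma$. We have $0<\alpha_k<\tau$ for $k\le K$, and $\nu_0>\dots>\nu_{K+1}>1-\varepsilon$. In an orthonormal basis in which $V_{K+1}=\operatorname{Diag}(p,r)$ with $p\le r$, the matrix $U^*=U_{K+1}$ satisfies*

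$$(U^*_{12})^2>t^4U^*_{11}U^*_{22},\qquad 40Rp<r.\tag{8}$$

**Proof.** Fix $K$ and let $\Gamma\to\infty$. By induction, for $k<K$ we have

$$\Gamma\alpha_k\to\tau,\qquad U_{k+1}\to\operatorname{Diag}(1,(1-\tau)^{k+1}),\qquad V_{k+1}\to\operatorname{Diag}(1,(1+\tau)^{k+1}).$$

In the limit, the last step moves along the ray

$$U(h)=\begin{bmatrix}1-h&-h\sqrt c\\-h\sqrt c&c\end{bmatrix},\qquad V(h)=\begin{bmatrix}1+h&h\zeta\\h\zeta&d\end{bmatrix},\qquad h=\Gamma\alpha\ge0.$$

We have $U(h)\succeq0$ exactly when $h\le\theta$. As $K\to\infty$, $\zeta^2/d\sim cd=(1-\tau^2)^K\to0$. So for large $K$ we have $V(\theta)\succ0$, which gives $\Gamma\alpha_K\to t$ and $(U_{K+1},V_{K+1})\to(U(t),V(t))$. In particular all $\alpha_k$ tend to $0$, and the claims on $\alpha_k$ and $\nu_k$ follow.

It remains to verify the strict inequalities (8) for $(U(t),V(t))$ when $K$ is large. The eigenvalues of $V(t)$ satisfy $p\le1+t$ and $r\ge d$, so $p/r\to0$ as $K\to\infty$. The eigenvectors are $(\cos\vartheta,-\sin\vartheta)$ and $(\sin\vartheta,\cos\vartheta)$, where $\tan2\vartheta=2t\zeta/(d-1-t)$. Thus $\vartheta/\sqrt c\to t$. In this basis the entries of $U(t)$ satisfy

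$$U_{11}\to1-t,\qquad U_{12}/\sqrt c\to-t^2,\qquad U_{22}/c\to1-t^2-t^3.$$

Since $0<(1-t)(1-t^2-t^3)<1$, both inequalities hold for large $K$. ∎

Fix such $K$ and $\Gamma$. Let $E$ be the orthogonal projector onto the eigenvector of $V_{K+1}$ belonging to $p$. The next lemma shows that the scalar blocks can impose the motion (7), and afterwards an arbitrarily strong push along $E$.

**Lemma 4.2.** *There are $J\le2K+5$, numbers $g_j\in(0,1)$ and $\ell_j\in\mathbb R$, and matrices $G_j^0\in\mathcal S^2$, such that the following holds for every $\Lambda>0$ with $G_j=G_j^0+\Lambda\ell_jE$.*

*(a) The iterates $z^0,\dots,z^{K+1}$ of the algorithm in the model do not depend on $\Lambda$. They have positive definite blocks and two equal halves, and at $z^k$ we have $(x_0,s_0,U,V)=(\nu_k,1,U_k,V_k)$.*

*(b) At $z^*=z^{K+1}$, the model direction with any centering parameter in $[0,1]$ satisfies $\sum_j\ell_j\Delta s_j\ge1$. If $\omega=1$, the predictor satisfies $\sum_j\ell_j\delta s_j=0$.*

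**Proof.** Define rational functions of a variable $g$ by $\psi_0=1$ and

$$
\begin{aligned}
&\xi_k=1-g(1-\nu_k),\qquad \rho_k=g\nu_k/\xi_k,\qquad \phi_k=(\rho_k-1)\psi_k,\\
&f_k^{\sigma'}=\sigma'\nu_k/\xi_k+\big((1-\sigma')\rho_k-1\big)\psi_k+\omega\rho_k\phi_k,\\
&\psi_{k+1}=\psi_k+\alpha_kf_k^{\sigma}.
\end{aligned}
$$

Consider a state with equal halves in which $x_0=\nu_k$, $s_0=1$, $x_j=\xi_k(g_j)$ and $s_j=\psi_k(g_j)$. By (3) and (6), the model predictor there has $\delta x_0=-\nu_k$ and $\delta s_j=\phi_k(g_j)$. The direction with centering parameter $\sigma'$ has $\Delta x_0=-(1-\sigma')\nu_k$ and $\Delta s_j=f_k^{\sigma'}(g_j)$.

For $1\le k\le K+1$, let $\gamma_k=1/(1-\nu_k)$ be the zero of $\xi_k$. These numbers are distinct. The function $\psi_k$, and the functions $\phi_i$ and $f_i^\sigma$ with $i<k$, have no pole at $\gamma_k$. At $g=\gamma_k$ and for $i<k$, we have $\xi_i>0$ and $\rho_i=\nu_i/(\nu_i-\nu_k)>1$. The recursion

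$$\psi_{i+1}=(1-\alpha_i)\psi_i+\alpha_i\Big[\sigma\nu_i/\xi_i+\rho_i\big(1-\sigma+\omega(\rho_i-1)\big)\psi_i\Big]$$

therefore gives $\psi_k(\gamma_k)>0$. It follows that $\phi_k$ has a simple pole at $\gamma_k$, and that for all $\sigma'\in[0,1]$,

$$\lim_{g\to\gamma_k}\xi_k^{1+\omega}f_k^{\sigma'}=
\begin{cases}\nu_k\big(\sigma'+(1-\sigma')\gamma_k\psi_k(\gamma_k)\big)>0,&\omega=0,\\[2pt]
(\gamma_k\nu_k)^2\,\psi_k(\gamma_k)>0,&\omega=1.\end{cases}\tag{9}$$

We also have $\phi_0=g-1$ and $f_0^\sigma=(g-1)(1-\sigma+\omega g)$.

Let $\mathcal L$ be the list $f_0^\sigma,\dots,f_K^\sigma$ if $\omega=0$, and the list $\phi_0,f_0^\sigma,\dots,\phi_K,f_K^\sigma$ if $\omega=1$. Each member has a pole, at $\gamma_k$ or (for $k=0$) at infinity, of higher order than all its predecessors have there. Hence $\mathcal L$ is linearly independent.

Let $\mathcal F$ be the span of $\mathcal L$, $f_{K+1}^0$, $f_{K+1}^1$ and $\phi_{K+1}$, and let $J=\dim\mathcal F\le2K+5$. Choose a linear map $G^0:\mathcal F\to\mathcal S^2$ such that, for $k\le K$, $G^0(f_k^\sigma)=\Gamma H_k$ and, if $\omega=1$, $G^0(\phi_k)=0$.

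Let $\ell$ be a positive multiple of the functional $f\mapsto\lim_{g\to\gamma_{K+1}}\xi_{K+1}^{1+\omega}f$ on $\mathcal F$. It vanishes on $\mathcal L$, and also on $\phi_{K+1}$ if $\omega=1$. By (9) we may scale it so that $\ell(f_{K+1}^{\sigma'})\ge1$ for all $\sigma'\in[0,1]$.

At $g=1$ we have $\psi_k=1$ and $f_k^\sigma=0$ for all $k$. Hence there is an interval $(\bar g,1)\subset(0,1)$ on which $\psi_k>0$ for $k\le K+1$ and $|f_k^\sigma|\le\psi_k$ for $k\le K$. A nonzero rational function has finitely many zeros. So we can choose $g_1,\dots,g_J$ in this interval such that evaluation at these points is an isomorphism $\mathcal F\to\mathbb R^J$. We can then write

$$G^0(f)=\sum_jf(g_j)G^0_j,\qquad \ell(f)=\sum_jf(g_j)\ell_j .$$

We prove (a) by induction on $k$, together with $x_j=\xi_k(g_j)$ and $s_j=\psi_k(g_j)$. Let $k\le K$. Since the halves are equal, $\hat\alpha=\hat\beta$ for every direction.

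Suppose first that $\omega=1$. Then (6) gives $\delta V=0$, and so $\delta U=-U$. Since $0<\rho_k(g_j)<1$, the largest predictor step is $1$. Thus the predictor step lengths equal $\tau$, and the algorithm selects $\sigma=(1-\tau)^3$. The second-order term vanishes in the $2\times2$ blocks.

For either value of $\omega$, (6) now gives $\Delta V=\Gamma H_k$, so $\Delta U$ is as in (7). The scalar blocks permit a step of length $1$, while the $2\times2$ blocks permit only $\alpha_k/\tau<1$. Hence both step lengths equal $\alpha_k$, which completes the induction. Statement (b) follows from the properties of $\ell$. ∎

## 5. A dead end

We now write all $2\times2$ blocks in the basis of Lemma 4.1, so that $E=\operatorname{Diag}(1,0)$. Distances between states, and between directions, are measured by the largest entry.

**Lemma 5.1.** *For all large $\Lambda$ there is a compact set $\mathcal R$ of regular states, on which $\mu>1-\varepsilon$ in the model, with the following property. Let $w^0,\dots,w^k$ be states with positive definite blocks, with $w^0$ within $1/\Lambda$ of $z^*$. Suppose that each $w^{i+1}$ is obtained from $w^i$ with step lengths $\alpha_i,\beta_i\ge0$, along a direction within distance $1$ of the model direction at $w^i$ for some $\sigma_i\in[0,1]$. Then*

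$$w^k\in\mathcal R\qquad\text{and}\qquad\sum_{i<k}(\alpha_i+\beta_i)\le1.$$

**Proof.** All constants in this proof, including those implied by $O(\cdot)$, are independent of $\Lambda$ and of the sequence. Let $\lambda_i$ be $\Lambda$ times the value of $\sum_j\ell_j\Delta s_j$ at $z^*$ for the parameter $\sigma_i$. By Lemma 4.2(b), $\Lambda\le\lambda_i=O(\Lambda)$.

Let $\mathcal R$ be the set of states that satisfy the following in both halves:

1. Every scalar variable is within $c_1/\Lambda$ of its value at $z^*$.
2. $V$ is within $c_2/\Lambda$ of $\operatorname{Diag}(\bar p,r)$ for some $\bar p\in[p,Rp]$.
3. $U\succeq0$, $\ U_{11}\le2U^*_{11}$, $\ U_{22}\le2U^*_{22}$ and $|U_{12}-U^*_{12}|\le|U^*_{12}|/2$.

The constants $c_1$ and $c_2$ are chosen as follows. The scalar components of a model direction are smooth functions of the scalar variables and $\sigma_i$ alone, and do not involve $\Lambda$. Let $c_0$ bound them near $z^*$, and put $c_1=1+5Rp(c_0+1)$. Under condition 1, (6) and Lemma 4.2(b) give

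$$\Delta V=\lambda_iE+O(1),\qquad\text{and}\qquad\delta V=O(1)\ \text{ if }\omega=1.\tag{10}$$

Let $c_0'$ bound the first remainder in (10), and put $c_2=1+5Rp(c_0'+1)$. For large $\Lambda$, the set $\mathcal R$ is compact, consists of regular states and contains $w^0$, and $\mu>1-\varepsilon$ on it.

On $\mathcal R$ the second-order term in the $2\times2$ blocks is $O(1)$ by (10). Solving for $\Delta U$ gives

$$\Delta U=-\lambda_i\begin{bmatrix}U_{11}/\bar p&U_{12}/(\bar p+r)\\ U_{12}/(\bar p+r)&0\end{bmatrix}+O(1).\tag{11}$$

Condition 3 and (8) imply

$$U_{11}\ge\frac{U_{12}^2}{U_{22}}\ge\frac{(U_{12}^*)^2}{8U_{22}^*}\ge\frac{t^4}{8}\,U_{11}^*.\tag{12}$$

Put $T_k=p+\sum_{i<k}\lambda_i(\alpha_i+\beta_i)$. We prove by induction that $T_k\le Rp$ and $w^k\in\mathcal R$, where condition 2 holds with

$$\bar p=p+\sum_{i<k}\lambda_i\beta_i\ \text{ in the first half},\qquad \bar p=p+\sum_{i<k}\lambda_i\alpha_i\ \text{ in the second}.$$

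Assume this for all indices up to $k$, and let $i\le k$. Then $\bar p\le T_i$ at $w^i$. For large $\Lambda$, (11) and (12) show that the direction actually used at $w^i$ satisfies, in both halves,

$$\Delta U_{11}\le-\frac{\lambda_iU_{11}}{2T_i},\qquad |\Delta U_{12}|\le\frac{2\lambda_i|U_{12}^*|}{r},\qquad \Delta U_{22}=O(1).\tag{13}$$

The entries $U_{11}$ and $U_{11}'$ are positive at $w^{k+1}$, so $\lambda_k\alpha_k<2T_k$ and $\lambda_k\beta_k<2T_k$. Hence $T_{k+1}\le5Rp$, and

$$\sum_{i\le k}(\alpha_i+\beta_i)\le5Rp/\Lambda .$$

By the choice of $c_1$ and $c_2$, condition 1 and the distance bound in condition 2 hold at $w^{k+1}$. Condition 3 also holds there for large $\Lambda$. Indeed, by (13), $U_{11}$ has not increased and $U_{22}$ has changed by $O(1/\Lambda)$, while (8) gives

$$|U_{12}-U_{12}^*|\le\frac1\Lambda+\frac{10Rp}{r}|U^*_{12}|\le\frac1\Lambda+\frac{|U_{12}^*|}4.$$

Thus (12) holds at $w^{k+1}$. Combining it with the first inequality of (13), we obtain

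$$\frac{t^4}8U_{11}^*\le2U_{11}^*\exp\Big(-\sum_{i\le k}\frac{\lambda_i\alpha_i}{2T_i}\Big).$$

So $\sum_{i\le k}\lambda_i\alpha_i/T_i\le2\ln(16/t^4)$. The second half gives the same bound with $\beta_i$ in place of $\alpha_i$. Therefore

$$T_{k+1}=p\prod_{i\le k}\Big(1+\frac{\lambda_i(\alpha_i+\beta_i)}{T_i}\Big)\le p\,(16/t^4)^4=Rp .$$

In particular $\bar p\le Rp$ at $w^{k+1}$, and the induction is complete. Finally, $\sum_{i<k}(\alpha_i+\beta_i)\le Rp/\Lambda\le1$ for large $\Lambda$. ∎

## 6. Proofs of the main results

**Proof of Theorem 2.1.** Fix a large $\Lambda$ as in Lemma 5.1. The step lengths (4) depend continuously on a positive definite point and a direction. By Lemmas 3.1 and 4.2, the iterates $0,\dots,K+1$ for $\mathrm{SDP}(M)$ are therefore well defined for large $M$, and converge to those of the model as $M\to\infty$.

Fix $M$ so large that the following hold:

- The iterate $K+1$ is within $1/(2\Lambda)$ of $z^*$.
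- On $\mathcal R$, system (3) is nonsingular and the reduced directions are within $1/2$ of the model directions.
- $X\bullet S>(1-\varepsilon)n$ on $\mathcal R$ and at the iterates $0,\dots,K+1$.

Let $\mathcal O$ be the open ball of radius $\eta$ around the data of $\mathrm{SDP}(M)$. Statement (a) holds for small $\eta$.

For data in $\mathcal O$, the right-hand sides of the last two equations of (3) are initially $O(\eta)$. Each step multiplies them by $1-\beta$ and $1-\alpha$, so they remain $O(\eta)$. By continuity, the iterates $0,\dots,K+1$ are well defined for small $\eta$ and tend to those of $\mathrm{SDP}(M)$ as $\eta\to0$.

For $k>K$, let $\bar z^k$ be the state given by the orthogonal projection of $(X^k,S^k)$ onto $\mathcal B\times\mathcal B$, and let $q_k$ be the distance from $(X^k,S^k)$ to this projection. The projection deletes off-diagonal blocks and averages diagonal entries, so $\bar z^k$ has positive definite blocks. Also $q_{K+1}\to0$ as $\eta\to0$.

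By compactness there is a constant $c_3$ with the following property. If $\bar z^k\in\mathcal R$ and $q_k+\eta$ is small enough, then (3) has a uniformly bounded inverse, and its solution is within $c_3(q_k+\eta)$ of the reduced direction at $\bar z^k$. The reduced direction lies in $\mathcal B\times\mathcal B$. Hence, after enlarging $c_3$ if necessary,

$$q_{k+1}+\eta\le\big(1+c_3(\alpha_k+\beta_k)\big)(q_k+\eta).$$

As long as the step lengths after iteration $K$ sum to at most $1$, we thus have

$$q_k+\eta\le\exp(c_3)(q_{K+1}+\eta).$$

For small $\eta$, the projection of the next step then satisfies the hypothesis of Lemma 5.1. That lemma gives $\bar z^{k+1}\in\mathcal R$ and keeps the sum of the step lengths at most $1$.

By induction this holds for all $k>K$, for arbitrary centering parameters and step lengths in $[0,1]$. The directions are bounded and the step lengths are summable, so the iterates converge. For small $\eta$ we also have $X^k\bullet S^k\ge(1-\varepsilon)n$ for all $k$. This proves (c).

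To deduce (b), it remains to check that the predictor–corrector rule gives $\sigma\le1$ for $k>K$. In the model, $\delta x_0=-x_0$ and $\delta s_0=0$ in both halves. So for large $M$ and small $\eta$, the three numbers

$$\delta X\bullet S/n,\qquad X\bullet\delta S/n,\qquad \delta X\bullet\delta S/n$$

are uniformly close to $-x_0s_0/2$, $-x_0's_0'/2$ and $0$. Hence no predictor step with $\alpha,\beta\in[0,1]$ increases $X\bullet S$. ∎

**Proof of Theorem 2.2.** Run the algorithm on $\mathrm{SDP}(M)$ as constructed above. The directions are bounded and $\alpha_k\to0$, so by (4) the limit of $X^k$ is singular. The limit state lies in $\mathcal R$. Its block $U$ is therefore singular and nonzero, while $V\succ0$. By conditions 2 and 3 in the proof of Lemma 5.1,

$$(UV-VU)_{12}=U_{12}(r-\bar p)+O(1/\Lambda),$$

which is nonzero for large $\Lambda$.

We claim that the form $Q(F)=F\bullet L_V^{-1}L_UF$ on $\mathcal S^2$ takes a negative value. Let $v$ span the kernel of $U$, and put $F_0=vv^{\mathrm T}$. Then $F_0$ spans the kernel of $L_U$, and $Q(F_0)=0$. If $Q$ were nonnegative, its gradient at $F_0$ would vanish, that is, $L_UL_V^{-1}F_0=0$. Then $L_V^{-1}F_0$ would be a multiple of $F_0$, so $v$ would be an eigenvector of $V$. This would make $U$ and $V$ commute, a contradiction.

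By continuity, the corresponding form takes a negative value at some iterate $k_1$. Its value at $I$ is $U\bullet V^{-1}>0$, so it vanishes at some $F\ne0$. Extend $F$ by zeros to an element of $\mathcal S^n$.

Now consider the problem of order $2n$ with cost matrix $I$ and constraints

$$\operatorname{Diag}(A_i,A_i)\bullet X=2b_i\quad(i=1,\dots,m),\qquad \operatorname{Diag}(F,-F)\bullet X=0.$$

The constraint matrices are independent, and the starting point is feasible. The doubled directions of the original run solve (3), with $\Delta y_{m+1}=0$. So, as long as (3) is nonsingular, the iterates are $\operatorname{Diag}(X^k,X^k)$ and $\operatorname{Diag}(S^k,S^k)$.

At $k=k_1$, put $W=L_{S^k}^{-1}L_{X^k}F$. Since $F\bullet W=0$, the homogeneous version of (3) has the nonzero solution

$$\Delta S=\operatorname{Diag}(F,-F),\qquad \Delta X=\operatorname{Diag}(-W,W),\qquad \Delta y=(0,\dots,0,-1).$$

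Hence the algorithm meets a singular system at iteration $k_1$ or earlier. ∎

The proof of Theorem 2.1 also applies when the common step length $\min\{\alpha,\beta\}$ is used. Indeed, $\alpha=\beta$ during the first $K+1$ iterations of the model, and the later steps are arbitrary.

The dead end in Theorem 2.1(c) comes from the direction itself. For the HKM and Nesterov–Todd directions, the long-step algorithm of Monteiro and Zhang [9] can be started at any strictly feasible point, so suitable step lengths always drive the gap to zero. For the HKM direction, the entry $U_{12}/(\bar p+r)$ in (11) becomes $U_{12}/(2\bar p)$, and the mechanism disappears. We do not claim that these directions converge under rule (4).

Finally, the problems constructed here are tuned to the parameters of the algorithm. Their order is very large, and we have not estimated it. They show that the unmodified algorithm has no global convergence theorem, but they do not indicate how often it fails in practice.
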